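# What Ages Reveal in Species Sampling Problems with Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ordered Pitman-Yor process (PYP) is a prior for species that are ranked by age. We ask what the ranking adds to the species' frequencies when its discount $\alpha$ and strength $\theta$ are inferred from a sample of size $n$. For $0<\alpha<1$, it is known that the frequencies do not allow consistent estimation of $\theta$. We show that, for $\theta>0$, the ranking does. The maximum likelihood estimator is asymptotically normal and efficient, a Bernstein-von Mises theorem holds for regular priors, and the information for $\theta$ is $\mathbb E[V/\{\theta V+\alpha(1-V)\}]\log n$, with $V\sim\mathrm{Beta}(1-\alpha,\theta)$. Consistency is lost if a fixed fraction of the species, the youngest, is left unranked. Near the Dirichlet process, the ranking detects discounts of order $(\log n)^{-2}$, with a Poisson limit experiment, whereas the frequencies detect no discount of order $o((\log n)^{-3/2})$. Finally, for Dirichlet process frequencies with an arbitrary ranking, the plug-in prediction of the number of unseen species in a further sample of comparable size is asymptotically between one and two times too large. The factor is two for a uniformly random ranking, and also when the only error is to rank the most abundant species last.

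## 1 Introduction

In species sampling problems (SSPs), a sample of $n$ individuals is used to predict the species composition of further samples. The Bayesian nonparametric approach usually relies on the Pitman-Yor process (PYP) prior, whose discount $\alpha$ and strength $\theta$ are fitted from the observed frequencies. For $\alpha\in(0,1)$, the possibilities of such a fit are well understood. The discount can be estimated at rate $n^{\alpha/2}$. The strength cannot be estimated consistently, because changing $\theta$ gives an equivalent law on infinite partitions (Pitman, 2006; Franssen and van der Vaart, 2022; Balocchi et al., 2026; Koriyama et al., 2026). Ascolani et al. (2026) restore an asymptotic role for $\theta$ by giving up infinite exchangeability and letting $\theta$ grow with $n$.

Balocchi, Camerlenghi and Favaro (2022) studied SSPs in which the species are ranked, as alleles are by age. Their prior is the ordered PYP of Gnedin and Pitman (2005a) and James (2006), and they compared by simulation the estimates of $(\alpha,\theta)$ obtained with and without the ranking. Under correct specification, using the ranking improved predictions slightly. When the frequencies came from a Dirichlet process (DP) and the ranking from another mechanism, it made predictions of the number of species markedly worse, and the fit appeared unable to find $\alpha=0$.

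These findings raise a question: what do the ages tell us about $(\alpha,\theta)$ that the frequencies do not? Within the DP they tell us nothing about $\theta$, since the age order is a size-biased order whatever the value of $\theta$ (Donnelly and Tavaré, 1986). For the ordered PYP, we are not aware of any asymptotic theory of estimation or testing.

### 1.1 Our contributions

We show that for $\alpha>0$ the situation of the DP is reversed: asymptotically, all the information on $\theta$ is in the ages. For $\alpha\in(0,1)$ and $\theta>0$, the maximum likelihood estimator satisfies
$$
\sqrt{\log n}\,(\hat\theta_n-\theta)\xrightarrow{d}N\!\left(0,\frac1{I(\alpha,\theta)}\right),\qquad I(\alpha,\theta)=\mathbb E\left[\frac{V}{\theta V+\alpha(1-V)}\right],
$$
where $V\sim\mathrm{Beta}(1-\alpha,\theta)$, and this variance is optimal (Theorem 1). Thus the information $\theta^{-1}\log n$ of the Ewens sampling formula (Ewens, 1972) extends to the two-parameter model, within an infinitely exchangeable setting. We also locate this information. If the $s_n$ youngest species are left unranked, then $\theta$ can be estimated consistently if and only if $s_n=o(n^\alpha)$, and we find the information that remains (Theorem 2).

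We then test the DP against the PYP, a problem singled out by Koriyama et al. (2026) for unordered samples. With ages, and for alternatives $\alpha=h/(\log n)^2$, the problem reduces to observing one Poisson variable. This variable counts the species that are far too rare for their age (Theorem 3). The same sensitivity makes the ordered likelihood fragile. For DP frequencies and an arbitrary ranking, we find the limit set of the estimator and the resulting bias in prediction (Theorem 4).

Our arguments build on known structure. The law of the ranking given the frequencies is an iteration of the deletion kernel of Gnedin and Pitman (2005b). The marks in Lemma 1 are closely related to the ordering constructions of Pitman and Winkel (2009) and Gnedin et al. (2010). Moreover, Gnedin and Pitman (2005a) generate the ordered PYP from a subordinator whose Lévy measure depends on $\theta$, which suggests that $\theta$ is identified by the whole population. Our results quantify what a finite sample reveals.

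### 1.2 Organization of the paper

Section 2 recalls the ordered PYP and gives two lemmas on its sampling structure. Section 3 treats estimation and testing under correct specification, and Section 4 treats misspecified rankings. Section 5 contains a discussion. All proofs are in the Supplementary Material.

## 2 The ordered PYP

Consider a sample of size $n$ from the ordered PYP with $\alpha\in[0,1)$ and $\theta>0$. It induces an ordered partition $\mathcal O_n$ of $\{1,\dots,n\}$ into $K_n$ species, with frequencies $M_1,\dots,M_{K_n}$ listed from the oldest to the youngest. We write $\tilde\pi_n$ for the same partition without its order, and we set
$$
R_j=M_j+\dots+M_{K_n},\qquad x_j=M_j/R_j .
$$
Let $(b)_{(r)}=b(b+1)\cdots(b+r-1)$. At a parameter value $(a,t)$, the probabilities of $\mathcal O_n$ and of $\tilde\pi_n$ are respectively (Gnedin and Pitman, 2005a; Pitman, 2006)
$$
L_n(a,t)=\frac{\prod_{j<K_n}\{tx_j+a(1-x_j)\}}{(t+1)_{(n-1)}}\prod_{j=1}^{K_n}(1-a)_{(M_j-1)},\tag{1}
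$$
$$
\tilde L_n(a,t)=\frac{\prod_{i=1}^{K_n-1}(t+ia)}{(t+1)_{(n-1)}}\prod_{j=1}^{K_n}(1-a)_{(M_j-1)}.\tag{2}
$$
We denote by $(\hat\alpha_n,\hat\theta_n)$ any maximizer of $L_n$ over $[0,1)\times[0,\infty)$. A maximizer exists when $1<K_n<n$, because $L_n$ then vanishes as $a\to1$ or $t\to\infty$. This event has probability tending to one in every setting below.

Dividing (1) by (2), the probability of the ranking given $\tilde\pi_n$ is
$$
\prod_{j<K_n}\frac{\theta x_j+\alpha(1-x_j)}{\theta+\alpha(K_n-j)}.\tag{3}
$$
For $\alpha>0$ this depends only on $\xi=\theta/\alpha$, and $\xi=1$ gives a uniformly random ranking. Define
$$
u_j=\frac{\theta x_j}{\theta x_j+\alpha(1-x_j)},\qquad p_j=\frac{\theta}{\theta+\alpha(K_n-j)} .
$$

**Lemma 1.** *Given $\mathcal O_n$, draw independent marks $B_j\sim\mathrm{Bernoulli}(u_j)$ for $j<K_n$. Then, given $\tilde\pi_n$, the marks are independent with $B_j\sim\mathrm{Bernoulli}(p_j)$. Given $\tilde\pi_n$ and the marks, the species are drawn from the oldest to the youngest as follows. At step $j$, a species holding a fraction $x$ of the remaining individuals is drawn with probability $x$ if $B_j=1$, and with probability $(1-x)/(K_n-j)$ if $B_j=0$.*

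**Lemma 2.** *Let $V\sim\mathrm{Beta}(1-\alpha,\theta)$, and let $rV_r-1$ be $\mathrm{Binomial}(r-1,V)$ given $V$. There are constants $c_r>0$ such that, for every function $f$ and every $r\ge1$,*
$$
\mathbb E[u_jf(x_j)\mid M_1,\dots,M_{j-1}]=c_r\,\mathbb E[f(V_r)]\qquad\text{on }\{R_j=r\}.\tag{4}
$$
*Moreover, for $0\le\kappa<1-\alpha$,*
$$
\mathbb E\Big[\sum_{j\le K_n}u_jx_j^{-\kappa}\Big]\le(1+\theta+\theta\log n)\,\mathbb E[V^{-\kappa}].\tag{5}
$$

We use two published facts about $\tilde\pi_n$, valid for $\alpha\in(0,1)$ and $\theta>-\alpha$. To state them, put
$$
q_\alpha(m)=\frac{\alpha(1-\alpha)_{(m-1)}}{m!},\qquad J=\frac1{\alpha^2}+\sum_{m\ge1}q_\alpha(m)\sum_{i=1}^{m-1}\frac1{(i-\alpha)^2}.
$$

**(F1)** Almost surely, $K_n/n^\alpha$ converges to a limit $S\in(0,\infty)$, and the proportion of species with frequency $m$ converges to $q_\alpha(m)$ (Pitman, 2006, Theorem 3.8 and Lemma 3.11).

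**(F2)** The maximizer $\tilde\alpha_n$ of $a\mapsto\tilde L_n(a,\theta)$ is a stationary point with probability tending to one. Also, $(\sqrt{JK_n}(\tilde\alpha_n-\alpha),K_n/n^\alpha)$ converges in law to $(Z_1,S)$, where $Z_1$ is standard normal and independent of $S$ (Koriyama et al., 2026; Propositions 3.7 and 3.8 of the May 2023 arXiv version).

Finally, we set
$$
G_n(a)=\sum_{j=1}^{K_n}\sum_{i=1}^{M_j-1}\frac1{i-a}.
$$

## 3 Inference for the prior's parameters

### 3.1 Estimation of $(\alpha,\theta)$

Write $I=I(\alpha,\theta)$, and introduce the local coordinates
$$
z=z(a,t)=\big(\sqrt{JK_n}\,(a-\alpha),\ \sqrt{I\log n}\,(t-\theta)\big).
$$

**Theorem 1.** *Let $\mathcal O_n$ be sampled from the ordered PYP with $\alpha\in(0,1)$ and $\theta>0$. There are random vectors $Z_n$ such that $(Z_n,K_n/n^\alpha)\to(Z,S)$ in law, with $Z$ standard bivariate normal and independent of $S$, for which the following hold.*

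*i) Uniformly on bounded sets of $z$,*
$$
\log\frac{L_n(a,t)}{L_n(\alpha,\theta)}=z\cdot Z_n-\frac{|z|^2}2+o_P(1).\tag{6}
$$

*ii) $z(\hat\alpha_n,\hat\theta_n)=Z_n+o_P(1)$.*

*iii) Let the prior on $(0,1)\times(0,\infty)$ have density $g_1(a)g_2(t)$, where $g_1$ is bounded, and $g_1$ and $g_2$ are continuous and positive at $\alpha$ and $\theta$ respectively. Then the total variation distance between the posterior law of $z$ and the normal law with mean $Z_n$ and identity covariance tends to zero in probability.*

See Section S1.3 for the proof. By (6), the model with $\alpha$ known is locally asymptotically normal in $\theta$. Hence, by the convolution theorem (van der Vaart and Wellner, 1996, Section 3.11), no regular estimator of $\theta$ improves on $\hat\theta_n$, even if it knows $\alpha$. The estimator of $\alpha$ has the same limit law as in (F2), so the ages add nothing on $\alpha$ to first order. Part iii) covers the uniform and gamma priors used by Balocchi et al. (2022).

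Since $\hat\theta_n$ is consistent, different values of $\theta$ give mutually singular laws for the infinite ordered partition. We have $I(\alpha,\theta)<1/\theta$, and $I(\alpha,\theta)\to1/\theta$ as $\alpha\to0$. Two explicit values are $I(\alpha,\alpha)=(1-\alpha)/\alpha$ and $I(1/2,1)=2-\pi/2$.

### 3.2 Which ages carry the information

Suppose now that we observe $\tilde\pi_n$, together with the identities and the ranking of the $l_n=(K_n-s_n)^+$ oldest species, where $s_n\geq1$. The values $x_1,\dots,x_{l_n}$ are then observable. Let $\bar\alpha_n$ and $\bar\xi_n$ be the positive solutions of
$$
aG_n(a)=K_n,\qquad \sum_{j\le l_n}\frac{x_j}{\xi x_j+1-x_j}=\log\frac{K_n}{s_n},
$$
with $\bar\alpha_n<1$. Both left-hand sides are monotone. Set $\bar\theta_n=\bar\alpha_n\bar\xi_n$, defined arbitrarily if a solution does not exist.

**Theorem 2.** *Let $\alpha\in(0,1)$ and $\theta>0$.*

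*i) If $s_n$ is a function of $\tilde\pi_n$, possibly constant, with $K_n/s_n=O_P(1)$, then the laws of the observations under $(\alpha,\theta)$ and $(\alpha,\theta')$ are mutually contiguous for every $\theta'>0$.*

*ii) Let $s_n$ be deterministic with $\Lambda_n=\alpha^{-1}\log(n^\alpha/s_n)\to\infty$. Then there are $Z_n'\to N(0,1)$ such that, for fixed $v$, the log-likelihood ratio of $(\alpha,\theta+v/\sqrt{I\Lambda_n})$ to $(\alpha,\theta)$ equals $vZ_n'-v^2/2+o_P(1)$. Moreover,*
$$
\sqrt{I\Lambda_n}\,(\bar\theta_n-\theta)=Z_n'+o_P(1).
$$

See Section S1.4 for the proof. By (F1) and a subsequence argument, for deterministic $s_n$ the parameter $\theta$ can be estimated consistently if and only if $s_n=o(n^\alpha)$. In particular, ranking the oldest 99% of the species is not enough. Leaving $n^\beta$ species unranked, with $\beta<\alpha$, retains the fraction $1-\beta/\alpha$ of the information.

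### 3.3 Testing the DP against the PYP

Fix $\theta>0$. For $h\ge0$, let $P_{n,h}$ be the law of $\mathcal O_n$ under the parameters $(h/(\log n)^2,\theta)$. Define
$$
D_n=\#\{j:\ x_j<(\log n)^{-3/2}\},
$$
the number of species that are heavily outnumbered by the individuals of younger species.

**Theorem 3.** *i) Under $P_{n,h}$, $D_n$ converges in law to $\mathrm{Poisson}(\theta h/2)$. For $h>0$ and $h'\ge0$, with $0^0=1$,*
$$
\frac{dP_{n,h'}}{dP_{n,h}}=\Big(\frac{h'}h\Big)^{D_n}e^{-\theta(h'-h)/2}+o_P(1)\qquad\text{under }P_{n,h}.\tag{7}
$$

*ii) A test of $\alpha=0$ with asymptotic level $\delta$ has asymptotic power at most $1-(1-\delta)e^{-\theta h/2}$ against $P_{n,h}$. For every $h$, this bound is attained by rejecting when $D_n\ge1$, and with probability $\delta$ otherwise.*

*iii) Under $P_{n,h}$, we have $\hat\theta_n\to\theta$ in probability, $\hat\alpha_n(\log n)^2=2D_n/\theta+o_P(1)$, and $\Pr[\hat\alpha_n=0]\to e^{-\theta h/2}$.*

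*iv) If $\alpha_n=o((\log n)^{-3/2})$, then the total variation distance between the laws of $\tilde\pi_n$ under $(\alpha_n,\theta)$ and $(0,\theta)$ tends to zero.*

See Sections S1.5 and S1.7 for the proof. The optimal test does not involve $\theta$, and it detects alternatives against which all tests based on the frequencies are powerless. Under the ordered DP, $\hat\alpha_n$ is exactly zero with probability tending to one.

## 4 Inference under a misspecified ranking

For $\alpha>0$, the estimator $\hat\theta_n$ asymptotically measures only the association between age and abundance.

**Corollary 1.** *Let $\tilde\pi_n$ be sampled from the PYP with $\alpha\in(0,1)$ and any $\theta>-\alpha$. Let the ranking be drawn from (3) with $\alpha\xi$ in place of $\theta$, where $\xi>0$. Then $\sqrt{I(\alpha,\alpha\xi)\log n}\,(\hat\theta_n-\alpha\xi)\to N(0,1)$ in law. In particular, a uniformly random ranking gives $\hat\theta_n\to\alpha$ in probability, whatever the value of $\theta$.*

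For $\alpha=0$ we allow any ranking. The plug-in prediction of the number of new species in $m$ further observations is (Favaro et al., 2009)
$$
\hat K_m^{(n)}=\Big(K_n+\frac{\hat\theta_n}{\hat\alpha_n}\Big)\left\{\frac{(\hat\theta_n+n+\hat\alpha_n)_{(m)}}{(\hat\theta_n+n)_{(m)}}-1\right\},
$$
extended by continuity to $\hat\alpha_n=0$. If the frequencies come from a DP and $m/n\to\lambda\in(0,\infty)$, the expected number of new species tends to $\theta\log(1+\lambda)$.

**Theorem 4.** *Let $\tilde\pi_n$ be sampled from the DP with parameter $\theta>0$. Let the species be ranked by any rule, which may be random and may depend on $\tilde\pi_n$. Let $m/n\to\lambda\in(0,\infty)$.*

*i) We have*
$$
\hat\theta_n+\frac\theta2\,\hat\alpha_n\log n=\theta+o_P(1),\qquad \hat K_m^{(n)}=(2\theta-\hat\theta_n)\log(1+\lambda)+o_P(1).
$$

*ii) Suppose that the proportions of species with $x_j<(\log n)^{-3/2}$ and with $x_j<(\log n)^{-1/2}$ both converge in probability to a constant $\rho$. Then, in probability,*
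$$
\hat\theta_n\to(1-\rho)\theta,\qquad\hat\alpha_n\log n\to2\rho,\qquad\hat K_m^{(n)}\to(1+\rho)\,\theta\log(1+\lambda).
$$

**Corollary 2.** *The assumption of Theorem 4 ii) holds with $\rho=1$ if the ranking is uniformly random. It holds with $\rho=\beta\in[0,1]$ if the ranking is that of the ordered DP, except that one species of frequency $n^{\beta+o_P(1)}$ is moved to the youngest position.*

See Section S1.6 for the proofs. Part i) implies $0\le\hat\theta_n\le\theta+o_P(1)$, so the inflation factor always lies asymptotically between one and two. Ranking the most abundant species last gives $\beta=1$, so this single error doubles the prediction.

Theorem 4 also offers an explanation of the loss of accuracy reported by Balocchi et al. (2022). The estimate $\hat\alpha_n$ does tend to zero, but possibly only at rate $1/\log n$. The prediction depends on it through $\hat\alpha_nK_n$, which then does not vanish.

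## 5 Discussion

Under the ordered PYP with $\alpha>0$, the frequencies determine $\alpha$ and the ranking determines $\theta/\alpha$. The information on $\theta$ grows slowly. At $\alpha=1/2$, $\theta=1$ and $n=500$, the asymptotic standard deviation of $\hat\theta_n$ is about $0.6$. Our results are asymptotic, and we have not studied the accuracy of the approximations at such sample sizes.

Two practical points follow. First, when dating is costly, the young species cannot be neglected if $\theta$ is of interest. Second, the ordered likelihood should be used with care to predict the number of species when ages are estimated. Natural next steps are a likelihood that allows for dating errors and ties, and the extension of Theorem 1 to other ordered species sampling models.

---

# Supplementary Material

## S1 Proofs and details

Write $K=K_n$ and $\ell=\log L_n$, and set
$$
H_n(t)=\sum_{i=1}^{n-1}\frac1{t+i},\qquad Y_l(a,t)=\sum_{j\le l}\frac{x_j}{tx_j+a(1-x_j)},\qquad Y=Y_{K-1}.
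$$
The function $\ell$ is concave in $a$, and
$$
\partial_t\ell=Y(a,t)-H_n(t),\qquad a\,\partial_a\ell=K-1-tY(a,t)-aG_n(a).\tag{S1}
$$
If $2K<n$ and $t\ge2K$, then $tH_n(t)\ge\sum_{i\le2K}t/(t+i)\ge K>tY$. Hence, on the event $2K<n$,
$$
\partial_t\ell(a,t)<0\qquad\text{for all }a\text{ and all }t\ge2K.\tag{S2}
$$

### S1.1 Proofs of Lemmas 1 and 2

By (3), the joint probability of the ranking and the marks, given $\tilde\pi_n$, is
$$
\prod_{j<K}(p_jx_j)^{B_j}\Big\{(1-p_j)\frac{1-x_j}{K-j}\Big\}^{1-B_j}.
$$
Among the $K-j+1$ species available at step $j$, the fractions $x$ sum to $1$ and the values $1-x$ sum to $K-j$. This proves Lemma 1.

By (1), $(R_j)$ is a Markov chain. Given $R_j=r$, the probability that $M_j=m$ is
$$
\binom rm\frac{\theta m+\alpha(r-m)}{r}\,\frac{(1-\alpha)_{(m-1)}(\theta)_{(r-m)}}{(\theta)_{(r)}} .
$$
Multiplying by $u_j=\theta m/\{\theta m+\alpha(r-m)\}$ gives
$$
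\theta\binom{r-1}{m-1}\frac{(1-\alpha)_{(m-1)}(\theta)_{(r-m)}}{(\theta)_{(r)}}=c_r\Pr[rV_r=m],\qquad c_r=\frac{(\theta+1-\alpha)_{(r-1)}}{(\theta+1)_{(r-1)}},
$$
which is (4).

Next, $\mathbb E[1/V_r\mid V]=\{1-(1-V)^r\}/V\le1/V$. Jensen's inequality therefore gives $\mathbb E[V_r^{-\kappa}]\le\mathbb E[V^{-\kappa}]$. By (4), the left side of (5) is at most $\mathbb E[V^{-\kappa}]\,\mathbb E[\sum_{j\le K}u_j]$. The score $\partial_t\ell(\alpha,\theta)$ has mean zero, so $\mathbb E[\sum_{j\le K}u_j]=1+\theta H_n(\theta)$. This proves (5). ∎

### S1.2 Limit theorems for the scores

**Lemma S1.** *In the setting of Theorem 2 ii), put $l=l_n$ and $U=\sum_{j\le l}u_j=\theta Y_l(\alpha,\theta)$. Then, in probability,*
$$
\frac U{\Lambda_n}\to\theta,\qquad\frac1{\Lambda_n}\sum_{j\le l}u_j^2\to\theta^2I.
$$
*Moreover, $Z_n'=\{Y_l(\alpha,\theta)-\Lambda_n\}/\sqrt{I\Lambda_n}$ satisfies $\mathbb E[e^{iyZ_n'}\mid\tilde\pi_n]\to e^{-y^2/2}$ in probability, for every real $y$.*

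*Proof.* Let $N=\sum_{j\le l}B_j$ and $\bar p=\sum_{j\le l}p_j$. With $\xi=\theta/\alpha$, (F1) gives
$$
\bar p=\sum_{i=s_n}^{K-1}\frac{\xi}{\xi+i}=\theta\Lambda_n+O_P(1),\qquad\sum_{j\le l}p_j^2\le2\xi^2 .
$$
Since $U=\mathbb E[N\mid\mathcal O_n]$, Lemma 1 shows that, given $\tilde\pi_n$, the variable $U$ has mean $\bar p$ and variance at most $\bar p$. Hence $U/\Lambda_n\to\theta$.

For the second limit, let $\psi(x)=\theta x/\{\theta x+\alpha(1-x)\}-\theta I$. This function is continuous on $[0,1]$, with $|\psi|\le1$ and $\mathbb E[\psi(V)]=0$. Fix $\delta\in(0,1)$. Since $V_r\to V$ in law, there is $r_0$ such that $|\mathbb E[\psi(V_r)]|\le\delta/2$ for $r\ge r_0$.

For either choice of sign, put $w_j=u_j\{\pm\psi(x_j)-\delta\}$, so that $|w_j|\le2$ and $w_j^2\le4u_j$. On $\{R_j=r\}$ with $r\ge r_0$, (4) shows that, given the past, $w_j$ has mean at most $-c_r\delta/2$ and second moment at most $4c_r$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ then gives
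$$
\mathbb E[e^{\delta w_j/8}\mid M_1,\dots,M_{j-1}]\le1 .
$$
At most $r_0$ species have $R_j<r_0$. The maximal inequality for nonnegative supermartingales thus yields, for all $n$ and $b>0$,
$$
\Pr\Big[\max_{k\le K}\sum_{j\le k}w_j>2r_0+b\Big]\le e^{-\delta b/8}.
$$
Therefore $|\sum_{j\le l}u_j^2-\theta IU|\le\delta U+O_P(1)$. As $\delta$ is arbitrary, the second limit follows.

Finally, let $\tau=y/\sqrt{\Lambda_n}$. The marks are independent given $\mathcal O_n$, so
$$
\chi_n:=\mathbb E[e^{i\tau(N-U)}\mid\mathcal O_n]=\exp\Big\{-\frac{\tau^2}2\sum_{j\le l}u_j(1-u_j)+O(|\tau|^3U)\Big\}\to e^{-y^2(\theta-\theta^2I)/2}
$$
in probability. They are also independent given $\tilde\pi_n$, so the same expansion gives
$$
\mathbb E[e^{i\tau(U-\bar p)}\chi_n\mid\tilde\pi_n]=\mathbb E[e^{i\tau(N-\bar p)}\mid\tilde\pi_n]\to e^{-y^2\theta/2}.
$$
Since $|\chi_n|\le1$, we may replace $\chi_n$ by its nonzero constant limit and divide. This gives $\mathbb E[e^{i\tau(U-\bar p)}\mid\tilde\pi_n]\to e^{-y^2\theta^2I/2}$, which proves the last claim. ∎

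We also need the score for $\alpha$. The sum $\sum_{i<m}(i-a)^{-2}$ and its derivative in $a$ are bounded, uniformly in $m$ and in $a$ near $\alpha$. So (F1) and Scheffé's lemma give
$$
G_n'(a)/K=J-\alpha^{-2}+o_P(1),\tag{S3}
$$
uniformly on shrinking neighbourhoods of $\alpha$. The stationarity equation in (F2) reads
$$
G_n(\tilde\alpha_n)=\sum_{i=1}^{K-1}\frac i{\theta+i\tilde\alpha_n}=\frac K{\tilde\alpha_n}+O_P(\log n).
$$
By the mean value theorem and (S3),
$$
Z_{1,n}:=\frac{K/\alpha-G_n(\alpha)}{\sqrt{JK}}=\sqrt{JK}\,(\tilde\alpha_n-\alpha)+o_P(1).\tag{S4}
$$

### S1.3 Proof of Theorem 1

Apply Lemma S1 with $s_n=1$, so that $l=K-1$ and $\Lambda_n=\log n$, and set $Z_n=(Z_{1,n},Z_n')$. The pair $(Z_{1,n},K/n^\alpha)$ is a function of $\tilde\pi_n$. Hence (F2), (S4) and the conditional limit in Lemma S1 give the stated joint convergence.

*Local expansion.* By (S1), and since $U=O_P(\log n)$, the gradient of $\ell$ in the coordinates $z$ equals $Z_n+o_P(1)$ at $z=0$. As $(a,t)\to(\alpha,\theta)$, the ratio of $tx+a(1-x)$ to $\theta x+\alpha(1-x)$ tends to one uniformly in $x\in[0,1]$. So, uniformly on bounded sets of $z$, Lemma S1 and (S3) give
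$$
\begin{aligned}
-\partial_a^2\ell&=\frac{1+o_P(1)}{\alpha^2}\sum_{j<K}(1-u_j)^2+G_n'(a)=\{J+o_P(1)\}K,\\
-\partial_t^2\ell&=\frac{1+o_P(1)}{\theta^2}\sum_{j<K}u_j^2+O(1)=\{I+o_P(1)\}\log n,\\
-\partial_a\partial_t\ell&=\frac{1+o_P(1)}{\alpha\theta}\sum_{j<K}u_j(1-u_j)=O_P(\log n).
\end{aligned}
$$
Since $\log n=o_P(K)$, Taylor's formula proves (6).

*Large values of $t$.* Fix $\varepsilon>0$ and $\gamma\in(\alpha,1)$, and put $a_0=\alpha/2$. Because $u_j\ge\theta x_j/\max(\theta,\alpha)$, inequality (5) with $\kappa=1-\gamma$ shows that $\Xi_n=\sum_jx_j^\gamma$ is $O_P(\log n)$. For $a\ge a_0$ and $t\ge1$, the $j$-th term of $tY(a,t)$ is at most $\min(1,tx_j/a_0)$. Also, $tY(a,t)$ is increasing in $t$. Thus
$$
tY(a,t)\le\{(t\vee1)/a_0\}^\gamma\,\Xi_n\qquad\text{for }a\ge a_0,\ t\ge0 .\tag{S5}
$$
This has two consequences.

First, $tY(a_0,t)=o_P(K)$ uniformly in $t\le2K$. By (S4), $a_0G_n(a_0)\le a_0G_n(\alpha)=K/2+o_P(K)$. So, with probability tending to one, $\partial_a\ell(a_0,t)>0$ for all $t\le2K$. By concavity, $\ell(\cdot,t)$ is then increasing on $[0,a_0]$.

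Second, for $a\ge a_0$ and $1\le\Theta\le t\le2K$, we have
$$
Y(a,t)\le a_0^{-\gamma}\Theta^{\gamma-1}\Xi_n,\qquad H_n(t)\ge H_n(2K)=\{1-\alpha+o_P(1)\}\log n .
$$
So there is a constant $\Theta>\theta+1$ such that $\partial_t\ell<0$ on this region, with probability at least $1-\varepsilon$ for large $n$.

Using (S2) and then these two facts, with probability at least $1-2\varepsilon$ for large $n$,
$$
\ell(a,t)\le\ell(a\vee a_0,\Theta)\qquad\text{for all }a\text{ and all }t>\Theta.\tag{S6}
$$

*Bounded values of $t$.* Let $\varphi_n(t)=tH_n(0)-\log(t+1)_{(n-1)}$. By (1), $\ell-\varphi_n$ is jointly concave in $(a,t)$. Also $0\le\varphi_n'(t)\le2t$, so on $[0,\Theta]$
$$
|\varphi_n(t)-\varphi_n(\theta)|\le2\Theta|z|/\sqrt{I\log n}.
$$
Choose $C\ge12$ such that $|Z_n|\le C/4$ with probability at least $1-\varepsilon$. On this event, (6) shows that the increment of $\ell-\varphi_n$ from $z=0$ is at most $-3C+o_P(1)$ on the circle $|z|=C$. By concavity, it is at most $-2|z|$ outside the circle, except on an event of vanishing probability. Hence, with probability at least $1-2\varepsilon$ for large $n$,
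$$
\ell(a,t)-\ell(\alpha,\theta)\le-|z|\qquad\text{whenever }|z|\ge C,\ t\le\Theta.\tag{S7}
$$

*Conclusion.* On the events (S6) and (S7), every maximizer has $|z|<C$. Since $\varepsilon$ is arbitrary, (6) gives ii).

For iii), the posterior density of $z$ is proportional to $g_1(a)g_2(t)e^{\ell(a,t)-\ell(\alpha,\theta)}$. On $|z|\le C$, this equals
$$
\{1+o_P(1)\}\,g_1(\alpha)g_2(\theta)\,e^{z\cdot Z_n-|z|^2/2}
$$
uniformly. The integral of $e^{z\cdot Z_n-|z|^2/2}$ over $|z|\le1$ is bounded below by a positive constant, by symmetry. It remains to bound the integral over $|z|>C$.

Choose $\eta\in(0,1)$ such that $g_2$ is bounded on $|t-\theta|\le\eta$. By (S7), the region $\{|z|>C,\ |t-\theta|\le\eta\}$ contributes at most a constant times $\int_{|z|>C}e^{-|z|}dz$, which is small for large $C$.

If $|t-\theta|>\eta$, then (S6), (S7) and the inequality $|(a\vee a_0)-\alpha|\ge|a-\alpha|/2$ give
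$$
\ell(a,t)-\ell(\alpha,\theta)\le-|z_1|/4-\eta\sqrt{I\log n}/2 .
$$
As $g_1$ is bounded and $g_2$ is integrable, this region contributes $O(\sqrt{\log n}\,e^{-\eta\sqrt{I\log n}/2})\to0$. This proves iii). ∎

### S1.4 Proofs of Theorem 2 and Corollary 1

By (2), Stirling's formula and (F1), for any $\theta,\theta'>-\alpha$,
$$
\tilde L_n(\alpha,\theta')/\tilde L_n(\alpha,\theta)\to c\,S^{(\theta'-\theta)/\alpha}\tag{S8}
$$
almost surely under either parameter, for a constant $c>0$. In particular, the two laws of $\tilde\pi_n$ are mutually contiguous.

*Theorem 2 i).* By Lemma 1, the observations are obtained from $(\tilde\pi_n,B_1,\dots,B_l)$ through a Markov kernel that does not depend on $\theta$. It suffices to prove contiguity for the latter. Its likelihood ratio is the left side of (S8) multiplied by
$$
\prod_{j\le l}\Big(\frac{\theta'}\theta\Big)^{B_j}\frac{\theta+\alpha(K-j)}{\theta'+\alpha(K-j)} .
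$$
Under either parameter, $\sum_{j\le l}(K-j)^{-1}\le K/s_n=O_P(1)$, and therefore $\sum_{j\le l}B_j=O_P(1)$. The log-likelihood ratio is thus tight under both laws, which gives mutual contiguity.

*Theorem 2 ii).* With probability tending to one, $K>s_n$. By Lemma 1, the likelihood is then (2) multiplied by the first $l$ factors of (3). Its logarithmic derivative in $t$ is
$$
Y_l(\alpha,t)+\sum_{i=1}^{s_n-1}\frac1{t+i\alpha}-H_n(t)=Y_l(\alpha,t)-\Lambda_n+O(1),
$$
uniformly for $t$ near $\theta$. Near $\theta$, Lemma S1 gives $-\partial_tY_l=\{I+o_P(1)\}\Lambda_n$ as in Section S1.3. So, uniformly on bounded sets of $v$,
$$
Y_l\big(\alpha,\theta+v/\sqrt{I\Lambda_n}\big)=\Lambda_n+\sqrt{I\Lambda_n}\,\{Z_n'-v+o_P(1)\}.\tag{S9}
$$
Integrating in $v$ gives the expansion of the likelihood ratio.

The value $t=\alpha\bar\xi_n$ solves $Y_l(\alpha,t)=\alpha^{-1}\log(K/s_n)$, and the right side is $\Lambda_n+O_P(1)$. By (S9) and monotonicity, the solution exists with probability tending to one, and $\sqrt{I\Lambda_n}(\alpha\bar\xi_n-\theta)=Z_n'+o_P(1)$. The function $K/a-G_n(a)$ has derivative at most $-K$, so (S4) gives $\bar\alpha_n-\alpha=O_P(K^{-1/2})$. Replacing $\alpha$ by $\bar\alpha_n$ therefore changes the expansion by $o_P(1)$.

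*Corollary 1.* The density of the law of $\mathcal O_n$ with respect to the ordered PYP with parameters $(\alpha,\alpha\xi)$ is $\tilde L_n(\alpha,\theta)/\tilde L_n(\alpha,\alpha\xi)$. By (S8), the two laws are mutually contiguous, and they share the same conditional law given $\tilde\pi_n$. Both the expansion in Theorem 1 ii) and the conditional limit in Lemma S1 therefore carry over. ∎

### S1.5 Proof of Theorem 3 iv), and two limits under the DP

Let $\tilde\ell(a)=\log\tilde L_n(a,\theta)$. Then $\tilde\ell'(0)=K(K-1)/(2\theta)-G_n(0)$ and, for $a\in[0,1/2]$,
$$
0\le-\tilde\ell''(a)=\sum_{i=1}^{K-1}\frac{i^2}{(\theta+ia)^2}+G_n'(a)\le\frac{K^3}{\theta^2}+5K .
$$
The probabilities (2) are polynomials in $a$, positive at $a=0$, that sum to one. So under the DP we have $\mathbb E[\tilde\ell'(0)]=0$ and $\mathbb E[\tilde\ell'(0)^2]=-\mathbb E[\tilde\ell''(0)]$.

Under the DP, $K$ is a sum of independent Bernoulli variables with total mean $1+\theta H_n(\theta)$, so $\mathbb E[K^3]=O((\log n)^3)$. The Kullback-Leibler divergence $\mathbb E[\tilde\ell(0)-\tilde\ell(\alpha_n)]$ is therefore $O(\alpha_n^2(\log n)^3)$. Pinsker's inequality gives Theorem 3 iv).

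We also obtain $\tilde\ell'(0)=O_P((\log n)^{3/2})$. Hence, in probability,
$$
K/\log n\to\theta,\qquad G_n(0)/(\log n)^2\to\theta/2 .\tag{S10}
$$
By Theorem 3 iv), (S10) also holds under each $P_{n,h}$. We will use it together with the bounds $G_n(0)\le G_n(a)\le G_n(0)/(1-a)$.

### S1.6 Proofs of Theorem 4 and Corollary 2

The proof of Theorem 4 uses no property of $\tilde\pi_n$ other than (S10).

*Theorem 4 i).* At a maximizer, whether interior or on the boundary, $a\partial_a\ell=t\partial_t\ell=0$. Adding these equations and using (S1), the ranking cancels:
$$
\hat\theta_nH_n(\hat\theta_n)+\hat\alpha_nG_n(\hat\alpha_n)=K-1.\tag{S11}
$$
Thus $\hat\alpha_n\le K/G_n(0)=O_P(1/\log n)$, and $G_n(\hat\alpha_n)=\{\theta/2+o_P(1)\}(\log n)^2$. By (S2), $\hat\theta_n\le2K$, so $H_n(\hat\theta_n)=\{1+o_P(1)\}\log n$. Dividing (S11) by $\log n$ gives the first claim.

Since $\hat\alpha_n\to0$ and $\hat\theta_n=O_P(1)$,
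$$
\prod_{i=0}^{m-1}\Big(1+\frac{\hat\alpha_n}{\hat\theta_n+n+i}\Big)-1=\hat\alpha_n\{\log(1+\lambda)+o_P(1)\}.
$$
Hence $\hat K_m^{(n)}=(\hat\theta_n+\hat\alpha_nK)\{\log(1+\lambda)+o_P(1)\}$. By the first claim, $\hat\alpha_nK=2(\theta-\hat\theta_n)+o_P(1)$, which gives the second.

*Theorem 4 ii).* Let $0<\rho'<\rho$ and $a=2\rho'/\log n$. Uniformly over the species with $x_j<(\log n)^{-3/2}$, the ratio $a(1-x_j)/\{\hat\theta_nx_j+a(1-x_j)\}$ tends to one. Therefore
$$
a\,\partial_a\ell(a,\hat\theta_n)\ge\{\rho-\rho'+o_P(1)\}\,\theta\log n .
$$
By concavity, $\hat\alpha_n>a$ with probability tending to one.

Now let $0<t<(1-\rho)\theta$. Uniformly over the species with $x_j\ge(\log n)^{-1/2}$, the ratio $tx_j/\{tx_j+\hat\alpha_n(1-x_j)\}$ tends to one. Therefore, with probability tending to one,
$$
Y(\hat\alpha_n,t)\ge\{(1-\rho)\theta/t+o_P(1)\}\log n>H_n(0).
$$
Both $Y(\hat\alpha_n,\cdot)$ and $H_n$ are decreasing, so $\partial_t\ell(\hat\alpha_n,\cdot)>0$ on $(0,t]$, and $\hat\theta_n>t$.

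We have shown that $\hat\alpha_n\log n\ge2\rho-o_P(1)$ and $\hat\theta_n\ge(1-\rho)\theta-o_P(1)$. These bounds are trivial for $\rho=0$ and $\rho=1$ respectively. Part i) forces equality in both, and then gives the limit of $\hat K_m^{(n)}$.

*Corollary 2.* Under the DP, for each $b\in[0,1]$, the number of species with frequency at most $n^b$ is $\{b\theta+o_P(1)\}\log n$ (Hansen, 1990).

Suppose that the ranking is uniform, and fix $b<1$. The number $A_n$ of species with frequency above $n^{(1+b)/2}$ diverges in probability. Given $\tilde\pi_n$, a species with frequency at most $n^b$ is younger than all of these with probability $1/(A_n+1)$. Otherwise it has $x_j\le n^{-(1-b)/2}$. By Markov's inequality, the proportion of species with $x_j<(\log n)^{-3/2}$ is at least $b-o_P(1)$. Letting $b\to1$ gives $\rho=1$.

For the second ranking, fix $\varepsilon>0$. The following statements hold with probability tending to one. After the move, every species with frequency at most $n^{\beta-\varepsilon}$ has $x_j\le n^{-\varepsilon/2}$. Every species with frequency at least $n^{\beta+\varepsilon}$ is larger than the moved species, so its $R_j$ at most doubles.

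Before the move, (5) with $\alpha=0$ and $\kappa=3/4$ shows that only $O_P((\log n)^{5/8})$ species have $x_j<2(\log n)^{-1/2}$. Both proportions thus lie within $\varepsilon+o_P(1)$ of $\beta$. ∎

### S1.7 Proof of Theorem 3 i)–iii)

Work under $P_{n,h}$, and put $\alpha_n=h/(\log n)^2$ and $\epsilon_n=(\log n)^{-3/2}$. Define
$$
W_n=\sum_{j<K}u_jx_j^{-3/4},\qquad\Delta_n=\sum_{j<K}\big|u_j-\mathbb 1\{x_j\ge\epsilon_n\}\big|.
$$
The moment $\mathbb E[V^{-3/4}]$ is bounded for $\alpha\le1/8$, so (5) gives $\mathbb E[W_n]=O(\log n)$. Since $1-u_j\le u_j\alpha_n/(\theta x_j)$,
$$
\Delta_n\le\big(\epsilon_n^{3/4}+\alpha_n\epsilon_n^{-1/4}/\theta\big)W_n,\qquad\text{and so}\qquad\mathbb E[\Delta_n]=O((\log n)^{-1/8}).\tag{S12}
$$

*Part i).* Let $D_n^*=\sum_{j<K}(1-B_j)$. Then $\Pr[D_n\ne D_n^*]\le\mathbb E[\Delta_n]\to0$. By Lemma 1, given $\tilde\pi_n$, the variable $D_n^*$ is a sum of independent Bernoulli variables with means $i\alpha_n/(\theta+i\alpha_n)$, for $1\le i<K$. By (S10), the largest mean tends to zero and the sum of the means tends to $\theta h/2$, in probability. This gives the Poisson limit.

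For $h>0$ and $\zeta=h'/h$, (1) gives
$$
\frac{dP_{n,h'}}{dP_{n,h}}=\prod_{j<K}\{u_j+\zeta(1-u_j)\}\,\exp\Big\{-\int_{\alpha_n}^{\zeta\alpha_n}G_n(a)\,da\Big\}.
$$
The product differs from $\zeta^{D_n}$ by at most $(\zeta\vee1)^{D_n}(e^{|\zeta-1|\Delta_n}-1)$, which is $o_P(1)$. By (S10), the integral tends to $\theta(h'-h)/2$. This proves (7).

*Part ii).* Let $h>0$, and take $h'=0$ in (7). The likelihood ratio has mean one. Its approximation $e^{\theta h/2}\mathbb 1\{D_n=0\}$ is bounded and has mean tending to one. Their difference therefore tends to zero in $L^1(P_{n,h})$. For any test $\phi_n$, it follows that
$$
\mathbb E_{n,0}[1-\phi_n]\le e^{\theta h/2}\,\mathbb E_{n,h}[1-\phi_n]+o(1),
$$
which is the stated bound. The test based on $D_n$ attains it by part i).

*Part iii).* Work on the event $\{\Delta_n<1/2\}$, on which $u_j\ge1/2$ whenever $x_j\ge\epsilon_n$. The number of species with $x_j<(\log n)^{-1/2}$ is at most $D_n+2(\log n)^{-3/8}W_n=o_P(\log n)$. Since (S10) holds, Theorem 4 ii) applies with $\rho=0$, and $\hat\theta_n\to\theta$.

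Now consider
$$
\partial_a\ell(a,\hat\theta_n)=\sum_{j<K}\frac{1-x_j}{\hat\theta_nx_j+a(1-x_j)}-G_n(a).
$$
The species with $x_j\ge\epsilon_n$ contribute at most $2\hat\theta_n^{-1}\epsilon_n^{-1/4}W_n=O_P((\log n)^{11/8})$, uniformly in $a$. The other $D_n$ species have $u_j\le\Delta_n$. Hence they satisfy $x_j=o_P((\log n)^{-2})$ if $h>0$, and there are none if $h=0$. For each fixed $y>0$, we conclude that
$$
\partial_a\ell\big(y/(\log n)^2,\hat\theta_n\big)=\Big\{\frac{D_n}y-\frac\theta2+o_P(1)\Big\}(\log n)^2 .
$$
On $\{D_n=0\}$, the same bounds give $\partial_a\ell(0,\hat\theta_n)=\{-\theta/2+o_P(1)\}(\log n)^2$.

The variable $D_n$ is tight and integer valued, and $\ell$ is concave in $a$. Therefore $\hat\alpha_n(\log n)^2=2D_n/\theta+o_P(1)$, and the events $\{\hat\alpha_n=0\}$ and $\{D_n=0\}$ differ by an event of vanishing probability. Part i) then gives $\Pr[\hat\alpha_n=0]\to e^{-\theta h/2}$. ∎
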